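# Consistent Estimation of Conditional Mutual Information for Discrete-Continuous Mixtures using MDL-Learned Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mutual information (CMI) is difficult to estimate when variables have both discrete and continuous components. Marx, Yang and van Leeuwen estimate it from a joint histogram learned by minimum description length (MDL). Their consistency theorem, however, is an iterated limit over fixed histograms, and they leave the learned histogram open. In this paper, we prove that the learned estimator is strongly consistent, with unknown atoms and without smoothness assumptions, if the search is limited to $O(n)$ bins for $n$ samples. Further, we bound its finite-sample error linearly by the excess code length. This gives adaptive rates whose exponent is minimax optimal for Hölder densities of order at most one. Last, we show that the limit of $O(n)$ bins is sharp. It is not needed unless all coordinates are independent, but without it the estimate can diverge on three independent Gaussians.

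## 1 Introduction

Feature selection and causal discovery both ask how strongly two variables depend on each other once a third is known. The conditional mutual information $I(X;Y|Z)$ measures this without a parametric model, and it vanishes exactly under conditional independence [4]. Real measurements complicate its estimation, as a single variable may put positive mass on some values and be continuous elsewhere.

For such data, Marx, Yang and van Leeuwen [11] proposed to learn one joint histogram by MDL and to report its CMI, denoted $I^h$. Their main theorem states that, almost surely,

$$\lim_{v'\to0}\ \lim_{n\to\infty} I^h=I(X;Y|Z),$$

where $v'$ is the largest volume of a non-discrete bin. In the inner limit the bins are fixed and the atoms are known. The theorem therefore does not cover the estimator in use, whose atoms and cut points are learned from the sample. They identify the missing step, namely that MDL selects $o(n)$ bins, and support it by simulation.

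In this paper, we settle that question. After fixing the setting in Sec. 2 and the estimator in Sec. 3, we replace the iterated limit by a single almost sure limit for the learned histogram in Sec. 4. There we also give a finite-sample bound and convergence rates. In Sec. 5, we show that a cheap initialization transfers these guarantees to greedy search. Earlier work is reviewed in Sec. 6. In Sec. 7, we prove that our condition on the number of bins is necessary, so that the $o(n)$ property is false for unrestricted MDL.

## 2 Information Measures for Mixed Random Vectors

Let $W=(X,Y,Z)\in\mathbb R^k$ have law $P$, where $Z$ may be empty. The data $D=(W_1,\dots,W_n)$ are i.i.d. copies of $W$ with entries $W_{ij}$. Logarithms are natural, and $\|\cdot\|$ is the maximum norm.

Let $P_j$ be the $j$th marginal, $A_j$ its set of atoms, and $p_j(a)=P_j(\{a\})$. Let $v_j$ be Lebesgue measure plus counting measure on $A_j$, and let $v=v_1\times\dots\times v_k$. We call $P$ *mixed* if it has a density $f=dP/dv$. In [11, Sec. 2] the existence of $f$ is deduced from the marginals. It has to be assumed, however, as a vector with two identical continuous coordinates shows.

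For a set $S$ of coordinates, let $f_S$ be the marginal density, with $f_\emptyset=1$. Put

$$\iota=\log\frac{f\,f_Z}{f_{XZ}\,f_{YZ}},\qquad \bar\iota_n=\frac1n\sum_{i=1}^n\iota(W_i).$$

Then $I(X;Y|Z)=\mathbb E\,\iota(W)$, and $\bar\iota_n$ is the sample average that we could compute if $f$ were known.

## 3 Histogram Models and Their Code Length

We use the model class and score of [11, Sec. 4]. The only change is that the data range is rounded outward to the precision $\epsilon$.

### 3.1 Model Class

Fix a threshold $t\ge2$ and a precision $\epsilon\le1$. Let $F_j$ be the set of values that occur at least $t$ times in column $j$. Each of them gets a single-point bin of width one. We call the atoms in $A_j\setminus F_j$ *undetected*.

If the column contains other values, its *range* is the smallest interval $[a_j,b_j)$ with endpoints in $\epsilon\mathbb Z$ that contains them. The candidate cut points are $\mathcal C_j^0=\epsilon\mathbb Z\cap(a_j,b_j)$. A subset $\mathcal C_j\subseteq\mathcal C_j^0$ splits the range into half-open intervals. With $F_j$ removed, these are the remaining bins, and their widths are their lengths.

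A histogram $M\in\mathcal M$ is a choice of $\mathcal C_1,\dots,\mathcal C_k$. Its bins $B$ are the products of one-dimensional bins, and $|B|$ is the product of the widths. We write $K_j$ for the number of bins on axis $j$, and set $K_S=\prod_{j\in S}K_j$ and $K=K(M)=\prod_jK_j$.

### 3.2 Estimator and MDL Score

If $B$ contains $n_B$ data points, the fitted density on $B$ is $\hat f=n_B/(n|B|)$. Its marginals $\hat f_S$ are defined in the same way, and

$$I^h_M=\frac1n\sum_{i=1}^n\log\frac{\hat f\,\hat f_Z}{\hat f_{XZ}\,\hat f_{YZ}}(W_i).$$

The widths cancel, so this is the empirical CMI of the discretized data [11]. The MDL score is

$$L(D,M)=-\sum_i\log\hat f(W_i)+\log R(n,K)+L(M),$$

where

$$R(n,K)=\sum_{r_1+\dots+r_K=n}\frac{n!}{r_1!\cdots r_K!}\prod_l\Big(\frac{r_l}{n}\Big)^{r_l},\qquad L(M)=\sum_j\log\binom{|\mathcal C_j^0|}{|\mathcal C_j|}.$$

### 3.3 Admissible Histograms

Let $N_n\in[n,\infty]$ be a *budget* for the total number of bins. For $\delta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\delta\le1$, the *regular histogram* of width $\delta$ uses those candidates that are multiples of $\delta$ and lie in $[-\log n,\log n]$.

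We call $M$ *admissible* if $K(M)\le N_n$ and its score is no larger than that of any regular histogram with at most $n$ bins. In particular, the exact minimizer of the score within the budget is admissible.

## 4 Guarantees for Learned Histograms

### 4.1 Strong Consistency

We let $t=t_n$ and $\epsilon=\epsilon_n$, and assume the following.

- **(A1)** $P$ is mixed, $\mathbb E\log^+f(W)<\infty$, $\mathbb E\|W\|<\infty$, and $\sum_{a\in A_j}p_j(a)\log(1/p_j(a))<\infty$ for all $j$.
- **(A2)** $1/n\le\epsilon_n\to0$, and $\max_{i\le n}\|W_i\|=o(n\epsilon_n)$ almost surely.
- **(A3)** For some $\gamma\in(0,1)$, almost surely for all large $n$, $t_n\le n^{1-\gamma}$ and $\prod_j(1+|F_j|)\le n^{1-\gamma}$.

Assumption (A1) asks for finite entropies and a first moment. The other two concern the tuning. (A2) holds if $\mathbb E\|W\|^q<\infty$ for some $q>1$ and $n^{1/q-1}\le\epsilon_n\to0$. (A3) holds for every law if $t_n=\lceil n^{1-1/(2k)}\rceil$. It also holds for constant $t$ if the atoms are finite in number, or are integers with exponential tails.

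Heavier tails can be handled by first applying $x\mapsto x/(1+|x|)$ to each coordinate. This preserves CMI and reduces the moment requirement to $\mathbb E\log(1+\|W\|)<\infty$.

**Theorem 1.** *Assume (A1)–(A3), and suppose that*

1. *$N_n=O(n)$, or*
2. *the $k$ coordinates of $W$ are not mutually independent, in which case $N_n=\infty$ is allowed.*

*Then, almost surely, every sequence of admissible histograms $M_n$ satisfies*

$$K(M_n)=o(n)\qquad\text{and}\qquad\lim_{n\to\infty}I^h_{M_n}=I(X;Y|Z).$$

All proofs are in the Supplementary Material. The argument has three parts: 1) a regular histogram compresses the data almost as well as the true density, 2) a histogram with of order $n$ bins loses a constant per data point, wherever its cuts are placed, and 3) good compression with few bins forces an accurate CMI estimate. The selected bins are not required to shrink.

### 4.2 Finite-Sample Error

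The last two parts have a quantitative form. Define the *excess code length*

$$\Delta(M)=L(D,M)+\sum_i\log f(W_i).$$

With $\mu_j=P_j(A_j\setminus F_j)$, we account for the unknown atoms by

$$\Gamma_n=\log n+\sum_j\Bigg[n\mu_j+\sum_{a\in F_j}\log\frac1{p_j(a)}+\sum_{i:\,W_{ij}\in A_j\setminus F_j}\log\frac1{\epsilon\,p_j(W_{ij})}\Bigg].$$

If there are finitely many atoms and all are detected, then $\Gamma_n=\log n+O(1)$.

**Theorem 2.** *For every $\kappa\ge1$ there are $c,C,n_0>0$, depending only on $k$ and $\kappa$, such that the following holds for every mixed $P$ and $n\ge n_0$ with probability at least $1-n^{-2}$. If $\max_i\|W_i\|\le cn\epsilon$, then all $M\in\mathcal M$ with $K(M)\le\kappa n$ satisfy*

$$n\,|I^h_M-\bar\iota_n|+K(M)+L(M)\le C\big(\Delta(M)^++\Gamma_n\big).$$

Since $\Delta(M)$ and $L(D,M)$ differ by a term that does not depend on $M$, minimizing the MDL score also minimizes this error bound.

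### 4.3 Convergence Rates

A *stratum* of $[0,1]^k$ is obtained by fixing which coordinates are atoms, together with their values.

**Corollary 1.** *Let $P$ be a mixed law on $[0,1]^k$ with finite sets $A_j$, and let $d\ge1$ be the number of coordinates that are not purely discrete. Suppose that $f$ is $s$-Hölder on each stratum, with $0<s\le1$. Put $\alpha=2s$ if on each stratum $f$ is either zero or bounded away from zero, and $\alpha=s$ otherwise. Let $t$ be constant, $N_n=O(n)$, and $\epsilon_n\asymp(\log n)/n$ a power of two. Then admissible histograms satisfy*

$$\Big(\mathbb E\big[I^h_{M_n}-I(X;Y|Z)\big]^2\Big)^{1/2}=O\Big(\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{\alpha+d}}+n^{-1/2}\Big).$$

*Over Lebesgue densities with a given Hölder constant, the bound with exponent $s/(s+k)$ is uniform. If that constant is large enough, no estimator achieves a larger exponent uniformly.*

The estimator uses neither $s$ nor $\alpha$. We do not claim that the exponent for $\alpha=2s$ is optimal.

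## 5 Implementation

### 5.1 Algorithm

The greedy algorithm of [11] starts with one interval per axis and repeatedly re-optimizes a single axis. We start it instead from the best regular histogram with at most $n$ bins. A step is accepted only if it lowers the score and keeps $K\le n$. Every iterate is then admissible, so Theorem 1 and Corollary 1 hold whenever the search is stopped. For the original starting point, Theorem 2 still bounds the error, but we do not prove consistency.

### 5.2 Complexity

There are $O(\log n)$ regular histograms. The counts of each are obtained by sorting, and $R(n,K)$ can be computed in $O(n+K)$ operations [9]. The initialization therefore costs $O(kn\log^2n)$ operations.

## 6 Related Work

We first consider histograms selected by code length, and then estimators of information.

Hall and Hannan [6], Rissanen, Speed and Yu [14], and Yu and Speed [19] study code-length selection for univariate densities. The score used here goes back to Kontkanen and Myllymäki [9]. Barron and Cover [2] bound the Hellinger error of MDL density estimates, and we use their combination of affinities with a union bound weighted by code length. A small Hellinger error does not by itself control CMI.

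Lugosi and Nobel [10] and Silva and Narayanan [15] prove consistency of data-dependent partitions for densities and for mutual information, respectively. They impose conditions on the complexity and the shrinking of the cells, which are not known in advance for the MDL histogram. Suzuki [16] and Cabeli et al. [3] select discretizations by penalized information scores, and not by the code length of a joint density.

For mixtures, the main alternatives are nearest-neighbour estimators [5, 12, 13, 20]. The consistency theorem of Mesner and Shalizi [12] concerns bias and variance, gives no rate for the bias, and assumes that $e^\iota$ is bounded and the atoms are nowhere dense. Theorem 1 is almost sure and needs neither condition. It does need (A1), so the two classes of laws are not nested. We know of no earlier consistency proof or rate for the learned estimator of [11].

Our proofs also use Agrawal's multinomial moment bound [1] and the representation of normalized maximum likelihood (NML) counts by Yang and Barron [18]. The orders of magnitude in Lemma 1 are known [17]. The lower bound in Corollary 1 is a reduction to entropy estimation [7, 8].

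## 7 Counterexamples

We now show that neither the budget nor the joint density can be dropped from Theorem 1.

**Theorem 3.** *Let $M_n$ minimize the score subject to $K\le N_n$.*

**(a)** *Let $X,Y,Z$ be independent standard Gaussians, $\epsilon_n=n^{-\sigma}$ with $2/3<\sigma<1$, and $n^{3/2}\le N_n\le\infty$. Then $K(M_n)/n\to\infty$ and $I^h_{M_n}\to\infty$ almost surely.*

**(b)** *Let $n\epsilon_n\to\infty$, $\epsilon_n=o(n^{-1/3})$ and $\limsup N_n/n=\infty$. There is a continuous density $g:[0,1]\to[3/4,5/4]$ such that, for $X,Y,Z$ independent with density $g$, the conclusions of (a) hold along a deterministic subsequence.*

**(c)** *Let $n\epsilon_n\to\infty$, $\epsilon_n\le n^{-1/2}$ and $N_n=n$. Let $Z=(Z_0,Z_0)$, where $Z_0$ is uniform on $[0,1]$ and independent of $(X,Y)$. There is a bounded density for $(X,Y)$ such that $\limsup I^h_{M_n}<I(X;Y|Z)$ almost surely.*

In (a) and (b) the true CMI is zero and (A1)–(A2) hold, as does (A3) for constant $t$. Hence, for three scalar variables and the precisions in (b), *MDL is consistent for all laws satisfying our assumptions if and only if $N_n=O(n)$.*

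Informally, when $K\gg n$ the NML code is almost uniform over the bins. Cuts at marginal quantiles then describe a product law cheaply, although nearly every data point is alone in its bin. Part (b) includes grids with $o(\sqrt n)$ candidates per axis, the range suggested in [11]. It does not apply to the logarithmic grids used in their experiments.

## 8 Conclusion

We proved that the MDL-learned histogram estimates CMI consistently for discrete-continuous mixtures, and that its excess code length bounds its error. The resulting rates adapt to unknown smoothness. A budget of $O(n)$ bins is sufficient and, in general, necessary. In practice, it suffices to impose this budget and to start the greedy search from the best regular histogram.

# Supplementary Material

We begin with three intermediate results. We then prove Theorem 2, derive Theorem 1 and Corollary 1 from it, and end with Theorem 3. The positive constants $c,C$ may change from line to line.

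## S.1 Proofs

### S.1.1 Intermediate Results

Let $V(K)=\log\binom{n+K-1}{K-1}$ be the logarithm of the number of count vectors. It is increasing in $K$, and it is $o(n)$ when $K=o(n)$. For a sequence $x^n$ of bins with counts $n_B$, put $\hat P(x^n)=\prod_B(n_B/n)^{n_B}$. The NML distribution is $\hat P/R(n,K)$.

**Lemma 1.**

*(a) $(K/n)^n\le R(n,K)\le(K/n)^n(1+en/K)^n$, and $\log R(n,K)\le V(K)$.*

*(b) Under NML, exactly $m$ bins are occupied with probability at most $\binom{n-1}{m-1}(en/K)^{n-m}$.*

*(c) If $K\le e^{-4}n$, then $\log R(n,K)\ge V(K)/8$.*

*Proof.* We use $r^r/r!\le e^{r-1}$ for $r\ge1$ and $n!/m!\le n^{n-m}$. The sum of $n^n\hat P$ over sequences with $m$ occupied bins is

$$\binom Km\sum_{\substack{r_1+\dots+r_m=n\\ r_l\ge1}}n!\prod_l\frac{r_l^{r_l}}{r_l!}\le K^n\binom{n-1}{m-1}\Big(\frac{en}K\Big)^{n-m}.$$

Also $n^n\hat P\ge1$, so $n^nR\ge K^n$. This gives (b) and, after summing over $m$, the first part of (a). The second part holds because each count vector contributes at most one to $R$.

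For (c), the case $K=1$ is trivial, so let $K\ge2$. There are $\binom{n-1}{K-1}\ge(n/K)^{K-1}$ count vectors with positive entries. By Stirling's bounds and the AM–GM inequality, each contributes at least $\sqrt{2\pi n}\,e^{-K}(n/K)^{-K/2}$. As $\sqrt{2\pi K}\ge e$,

$$\log R\ge(K-1)\big(\tfrac12\log(n/K)-1\big)\ge\tfrac14(K-1)\log(n/K).$$

Finally, $V(K)\le(K-1)\log(4en/K)\le2(K-1)\log(n/K)$. ∎

Next, we embed the random class $\mathcal M$ in a fixed countable family. A *grid* consists of finite sets $F_j\subseteq A_j$, possibly empty ranges with endpoints in $\epsilon\{-n,\dots,n\}$, and cut sets $\mathcal C_j$, with at least one bin per axis. Almost surely, repeated values are atoms. So if $n\ge2$ and

$$\max_i\|W_i\|\le n\epsilon/4,\tag{1}$$

then every $M\in\mathcal M$ is a grid, with $|\mathcal C_j^0|\le n$.

Because of undetected atoms, $\hat f$ need not integrate to one against $v$. We therefore give each one-dimensional bin $b$ a probability density $u_b$ with respect to $v_j$, supported on $b$. For a single point, $u_b=1$. For an interval,

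$$u_b(x)=\frac{\rho_j(x)}{|b|+\epsilon P_j(b\cap A_j)},$$

where $\rho_j=\epsilon p_j$ on $A_j\setminus F_j$ and $\rho_j=1$ elsewhere. Since $|b|\ge\epsilon$,

$$0\le-\log\big(|b|\,u_b(x)\big)\le\mu_j-\log\rho_j(x)\qquad(x\in b).\tag{2}$$

For a product bin, let $u_B$ be the product of these densities. With $B_{i,S}$ the bin of $W_i$ in the coordinates $S$, define

$$\Lambda_S=\sum_i\log\frac{(n_{B_{i,S}}/n)\,u_{B_{i,S}}(W_i)}{f_S(W_i)}.$$

We put $\Lambda=\Lambda_{XYZ}$ and $\Lambda_\emptyset=0$. The factors $u_b$ cancel just as the widths do. Together with (2), this gives for $M\in\mathcal M$

$$n(I^h_M-\bar\iota_n)=\Lambda+\Lambda_Z-\Lambda_{XZ}-\Lambda_{YZ},\tag{3}$$

$$\Delta(M)\le\log R(n,K)+L(M)-\Lambda\le\Delta(M)+\Gamma_n.\tag{4}$$

Let $Q_M$ be the law of $n$ points obtained by drawing a bin sequence from NML, and then drawing each point independently from the density $u_B$ of its bin. Its density $q_M$ satisfies $q_M/f^{\otimes n}=e^\Lambda/R(n,K)$. We write

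$$\beta(M)=\int\sqrt{q_M\,f^{\otimes n}}\;dv^{\otimes n}$$

for its affinity with $P^n$.

**Lemma 2.** *Let $P$ be mixed, $n\ge2$ and $\lambda=32k/(32k+1)$. There is a constant $C$, depending only on $k$, such that the following holds with probability at least $1-n^{-2}$. If (1) holds, then for all $M\in\mathcal M$ and all coordinate sets $T\subseteq S$,*

$$\Lambda_S-\Lambda_T\le\log R(n,K_S)+V(K_T)+L(M)+C\Gamma_n,\tag{5}$$

$$\lambda\Lambda\le(K-1)\log(32k+1)+L(M)+C\Gamma_n,\tag{6}$$

$$\Delta(M)\ge2\log(1/\beta(M))-L(M)-C\Gamma_n.\tag{7}$$

*Proof.* Give each grid the weight $w(M)=e^{-L(M)}\prod_j\prod_{a\in F_j}p_j(a)$. On one axis, the sum over $F_j$ is at most $\prod_a(1+p_j(a))\le e$. There are at most $(2n+1)^2$ ranges, and the sum over cut sets is $|\mathcal C_j^0|+1\le2n$. Thus $\sum_Mw(M)\le e^k(2n+1)^{3k}$.

Suppose each grid has a statistic $\xi_M\ge0$ with $\mathbb E\xi_M\le1$. We apply Markov's inequality to $\sum_Mw(M)\xi_M$. Outside an event of probability $n^{-2}/(3^k+2)$, all grids satisfy $\log\xi_M\le\log(1/w(M))+C\log n$. For $M\in\mathcal M$ this is at most $L(M)+C\Gamma_n$. We use this for $3^k+2$ families of statistics, each set to zero if a data point lies outside the grid.

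For (5), condition on the $T$-coordinates of the data, with bin sequence $x_T^n$. The conditional mean of $e^{\Lambda_S-\Lambda_T}$ is at most

$$J(x_T^n)=\sum_{x_S^n\text{ extending }x_T^n}\hat P(x_S^n)/\hat P(x_T^n).$$

This depends only on the counts of $x_T^n$, and $R(n,K_S)=\sum_{x_T^n}\hat P(x_T^n)J(x_T^n)$. A count vector is a most likely one under its own empirical distribution [4, Sec. 11.1]. The sequences with these counts therefore have total $\hat P$-mass at least $e^{-V(K_T)}$. Hence $J\le R(n,K_S)e^{V(K_T)}$, which gives (5).

For (6), enlarge $(P(B))_B$ to a probability vector $p$. Hölder's inequality gives $\int u_B^\lambda f^{1-\lambda}dv\le p_B^{1-\lambda}$. So, with $\hat p$ the empirical distribution of $n$ draws from $p$,

$$\mathbb Ee^{\lambda\Lambda}\le\sum_{x^n}\hat P(x^n)^\lambda\,p^{\otimes n}(x^n)^{1-\lambda}=\mathbb E\,e^{\lambda n\,\mathrm{KL}(\hat p\|p)}\le(1-\lambda)^{-(K-1)}.$$

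The last inequality holds for every $p$ and $0\le\lambda<1$ by [1, Theorem I.3].

For (7), take $\xi_M=(e^\Lambda/R)^{1/2}/\beta(M)$ and use (4). A grid with $\beta(M)=0$ almost surely does not belong to $\mathcal M$. ∎

By the Borel–Cantelli lemma, under (A2) the bounds (5)–(7) hold almost surely for all large $n$. The next lemma shows that NML with many bins is far from the true law.

**Lemma 3.**

*(a) For $0<a\le\kappa$ there are $c,n_0$, depending only on $a$ and $\kappa$, such that $\beta(M)\le e^{-cn}$ whenever $n\ge n_0$ and $an\le K\le\kappa n$.*

*(b) If $P\ne P_1\times\dots\times P_k$, there are $\kappa,c,n_0$, depending on $P$, such that $\beta(M)\le e^{-cn}$ whenever $n\ge n_0$ and $K\ge\kappa n$.*

*Proof.* (a) Let $p$ be as in the previous proof. By Cauchy–Schwarz, $\beta(M)$ is at most the affinity of NML and $p^{\otimes n}$. This equals the affinity $\beta'$ of their count vectors. By compactness, it suffices to show $\limsup n^{-1}\log\beta'<0$ along any sequence with $n\to\infty$, $K/n\to\nu\in[a,\kappa]$, and arbitrary $p$.

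For $0<z<1/e$, consider the law $\pi(r)=r^rz^r/(r!\,G_z)$ on $\{0,1,\dots\}$, where $G_z$ normalizes. The NML counts are distributed as $K$ independent draws from $\pi$, conditioned on having sum $n$ [18]. The mean of $\pi$ is continuous in $z$ and tends to zero as $z\downarrow0$. It tends to infinity as $z\uparrow1/e$, because $\sum_r r^re^{-r}/r!=\infty$. We choose $z$ so that the mean is $1/\nu$.

The conditioning event has probability $e^{-o(n)}$. Indeed, fix a small $\eta>0$. With probability tending to one, the first $\lfloor(1-\eta)K\rfloor$ draws have a sum in $[(1-2\eta)n,n]$. Given this, the next draw supplies the remainder and all others vanish with probability at least $z^{2\eta n}G_z^{-\eta K-1}$. Now let $\eta\downarrow0$.

Likewise, the multinomial counts are independent Poisson variables with means $np_B$, conditioned on having sum $n$. That event has probability at least $1/(e\sqrt n)$. Therefore

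$$\beta'\le e^{o(n)}\theta^K,\qquad\theta=\sup_{y\ge0}\sum_r\sqrt{\pi(r)\,e^{-y}y^r/r!}.$$

The sum is continuous in $y$ and tends to zero as $y\to\infty$. It never equals one, since $\pi(0)\pi(2)/\pi(1)^2=2$, whereas this ratio is $1/2$ for a nondegenerate Poisson law. Thus $\theta<1$.

(b) Let $U$ be the law with density $K^{-1}\sum_Bu_B$. It is a product measure, so $\mathrm{TV}(P,\prod_jP_j)\le(k+1)\,\mathrm{TV}(P,U)$. Hence there are $\tau>0$, depending only on $P$, and a set $E$ with $P(E)\ge U(E)+4\tau$. Choose $\kappa\ge\tau^{-2}$ so large that $2(e/\kappa)^\tau\le e^{-1}$.

By Lemma 1(b), the $Q_M$-probability that at most $(1-\tau)n$ bins are occupied is at most $2^n(e/\kappa)^{\tau n}\le e^{-n}$.

Now condition on which indices share a bin, and consider the first point of each occupied bin. By symmetry, these are distributed as independent draws from $U$, conditioned to fall in distinct bins. That event has probability at least $\prod_{i<n}(1-i/K)\ge e^{-n/\kappa}$. By Hoeffding's inequality, more than $n(U(E)+\tau)$ of these points lie in $E$ with probability at most $e^{n/\kappa-2\tau^2n}\le e^{-\tau^2n}$.

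Let $\mathcal E$ be the event that more than $n(U(E)+2\tau)$ of all $n$ points lie in $E$. We have shown that $Q_M(\mathcal E)\le e^{-n}+e^{-\tau^2n}$. Hoeffding's inequality also gives $P^n(\mathcal E^c)\le e^{-2\tau^2n}$. The claim follows from $\beta(M)\le Q_M(\mathcal E)^{1/2}+P^n(\mathcal E^c)^{1/2}$. ∎

### S.1.2 Proof of Theorem 2

We take $c\le1/4$, work on the event of Lemma 2, and write $V=V(K)$ and $\Delta=\Delta(M)$. Since $|\mathcal C_j^0|\le n$ and $|\mathcal C_j|\le K-1$,

$$L(M)\le kV,\qquad V\ge(K-1)\log(1+n/K).\tag{8}$$

We claim that

$$V\le C(\Delta^++\Gamma_n).\tag{9}$$

Choose $a\le e^{-4}$ such that $\log(1/a)\ge32\lambda^{-1}\log(32k+1)$, and first let $K\le an$. Divide (6) by $\lambda$, using $\lambda^{-1}=1+1/(32k)$ and (8). This gives

$$\Lambda\le V/32+L(M)+V/32+C\Gamma_n.$$

By (4) and Lemma 1(c), $\Delta\ge V/16-C\Gamma_n$.

Next let $an\le K\le\kappa n$, and let $c_1$ be the constant of Lemma 3(a). We have $L(M)\le\sum_j|\mathcal C_j^0|\le k(2cn+1)$. This is at most $c_1n$ if $c$ is small and $n$ is large. Then (7) gives $\Delta\ge c_1n-C\Gamma_n$, while $V\le(1+\kappa)n$. So (9) holds in both cases.

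Put $y=(k+2)V+C\Gamma_n$. By (5), (8) and Lemma 1(a), every $S$ satisfies $\Lambda_S\le y$ and $\Lambda-\Lambda_S\le y$. By (4), $\Lambda\ge-\Delta-\Gamma_n$. Hence $|\Lambda_S|\le y+\Delta^++\Gamma_n$. Now (3) and (9) bound the estimation error, and (8) and (9) bound $K$ and $L(M)$. ∎

### S.1.3 Proof of Theorem 1

All asymptotic statements in this proof hold almost surely. We use the following consequence of the strong law. If $\xi_i\ge0$ are i.i.d. and integrable, and $r_n\to\infty$, then

$$\sum_{i\le n}\xi_i\mathbf 1\{\xi_i>r_n\}=o(n).\tag{10}$$

By (A2), $|\mathcal C_j^0|=o(n)$, and so $\max_{M\in\mathcal M}L(M)=o(n)$.

*Step 1: integrability.* Define a probability density $g_j$ with respect to $v_j$ by $g_j=p_j/2$ on $A_j$ and $g_j(x)\propto e^{-|x|}$ elsewhere. Let $g=\prod_jg_j$, with law $G$. By (A1), $\mathbb E|\log g_j(W_{1j})|<\infty$ and $\mathrm{KL}(P\|G)<\infty$. Marginalization does not increase divergence, so every $\log f_S$ is $P$-integrable. Hence $\iota$ is integrable, and $\bar\iota_n\to I(X;Y|Z)$.

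*Step 2: $\Gamma_n=o(n)$.* On each axis, at most $n^{\gamma/2}$ atoms have mass at least $n^{-\gamma/2}$. For large $n$ their expected counts exceed $2t_n$. By Chernoff's bound, each is undetected with probability at most $\exp(-n^{1-\gamma/2}/8)$. So eventually all of them are detected, and $\mu_j\to0$.

Let $\xi_i=\log(1/p_j(W_{ij}))$ if $W_{ij}\in A_j$, and $\xi_i=0$ otherwise. By (A1) and (10),

$$\Xi=\sum_i\xi_i\mathbf 1\{\xi_i>\tfrac\gamma2\log n\}=o(n).$$

In $\Gamma_n$, the sum over $F_j$ is at most $n^{\gamma/2}\log n+\Xi$. Column $j$ has at most $2\Xi/(\gamma\log n)=o(n/\log n)$ entries that are undetected atoms. As $\epsilon\ge1/n$, they contribute at most $(1+2/\gamma)\Xi$.

*Step 3: a regular histogram has $\Delta^+=o(n)$.* Take the smallest allowed width $\delta\ge1/\log n$, so that $\delta\to0$. By (A3), $K\le\prod_j(|F_j|+2\log^2n+2)=o(n)$. Hence $\log R+L(M)=o(n)$, and it remains to bound $\sum_i\log(f/\hat f)(W_i)$.

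On axis $j$, let two non-atoms have distance $\min(|x-x'|,1)$, and let an atom have distance one from every other point. The product metric is separable and has the usual Borel sets. The Donsker–Varadhan formula states that

$$\mathrm{KL}(P\|G)=\sup_\psi\Big\{\mathbb E\psi(W)-\log\int e^\psi dG\Big\},$$

with the supremum over bounded measurable $\psi$. Approximating in $L^1(P+G)$, we may restrict it to bounded Lipschitz $\psi$. So for each $\eta>0$ there is a bounded probability density $\phi=ge^\psi$, with $\psi$ bounded and Lipschitz, such that $\mathbb E\log(f/\phi)\le\eta$.

Let $B^\circ$ be the set of points of $B$ none of whose coordinates is an undetected atom. Then $v(B^\circ)=|B|$. Put

$$\theta_B=\Big(1-\frac1n\Big)\int_{B^\circ}\phi\,dv+\frac1{nK}.$$

Since $\sum_B\theta_B\le1$, the maximum likelihood property gives $\prod_i\hat f(W_i)\ge\prod_i\theta_{B_i}/|B_i|$, where $B_i$ is the bin of $W_i$.

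Call $i$ *bad* if $W_i\notin B_i^\circ$ or $\|W_i\|>\log n-1$. By Step 2, and by (10) applied to $\|W_i\|$, there are $o(n/\log n)$ bad indices. For these, $\theta_{B_i}/|B_i|\ge n^{-k-2}$, because $K$ and all widths are eventually at most $n$.

For the other indices, the intervals of $B_i$ have length at most $\delta$. So $\log\phi$ varies by $O(\delta)$ on $B_i^\circ$, and $\theta_{B_i}/|B_i|\ge(1-1/n)e^{-O(\delta)}\phi(W_i)$. Altogether,

$$\sum_i\log\frac{f}{\hat f}(W_i)\le\sum_i\log\frac f\phi(W_i)+o(n)\le\eta n+o(n).$$

Letting $\eta\downarrow0$ along a sequence completes this step.

*Step 4: conclusion.* By Step 3, admissible histograms have $\Delta(M_n)^+=o(n)$. In case 1, $K(M_n)\le\kappa n$ eventually for some $\kappa$. In case 2 the same is true, since (7) and Lemma 3(b) give $\Delta(M)\ge2cn-o(n)$ uniformly over $K\ge\kappa n$. Theorem 2 and the Borel–Cantelli lemma now yield $K(M_n)=o(n)$ and $I^h_{M_n}-\bar\iota_n\to0$. Step 1 completes the proof. ∎

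### S.1.4 Proof of Corollary 1

Take a power of two $\delta\asymp((\log n)/n)^{1/(\alpha+d)}$, which exceeds $\epsilon_n$ for large $n$. Divide each stratum into dyadic cells of side $\delta$, and let $f_\delta$ be the cell average of $f$. On a cell $B'$ of positive probability, $|f-f_\delta|\le C\delta^s$ and $\int_{B'}|f-f_\delta|/f_\delta\,dv\le2v(B')$. Thus

$$\chi^2:=\int\frac{(f-f_\delta)^2}{f_\delta}\,dv\le C\delta^s.$$

If $f$ is bounded below on the strata where it is nonzero, the same integral is at most $C\delta^{2s}$. Moreover, $\mathbb E\prod_i(f/f_\delta)(W_i)=(1+\chi^2)^n$. So with probability at least $1-n^{-2}$,

$$\sum_i\log(f/f_\delta)(W_i)\le Cn\delta^\alpha+2\log n.$$

For large $n$, all atoms are detected with probability at least $1-n^{-2}$. The regular histogram of width $\delta$ then has $O(\delta^{-d})$ bins. They lie in distinct dyadic cells, so its likelihood is at least $\prod_if_\delta(W_i)$. By (8) and Lemma 1(a), its penalty is $O(\delta^{-d}\log n)$. Theorem 2 therefore gives, with probability at least $1-3n^{-2}$,

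$$|I^h_{M_n}-\bar\iota_n|\le C\big((\log n)/n\big)^{\alpha/(\alpha+d)}.$$

On the remaining event we use $0\le I^h_{M_n}\le\log n$. As $f$ is bounded and $v([0,1]^k)<\infty$, we have $\mathbb E\iota^2\le C$. This proves the upper bound. Without atoms, the constants depend on $f$ only through $s$ and its Hölder constant.

For the lower bound we use the following result [7, 8]. For $s\le1$, over periodic $s$-Hölder densities on $[0,1]^m$ with a sufficiently large constant, the minimax root mean squared error for differential entropy is $n^{-s/(s+m)+o(1)}$.

Marginals inherit the Hölder condition. Hence $H(X,Z)$, $H(Y,Z)$ and $H(Z)$ can be estimated with exponent at least $s/(s+k-1)$. Since

$$H(X,Y,Z)=H(X,Z)+H(Y,Z)-H(Z)-I(X;Y|Z),$$

a CMI estimator with exponent above $s/(s+k)$ would contradict the case $m=k$. ∎

### S.1.5 Proof of Theorem 3

There are no atoms here, so $\Gamma_n=\log n$ and $\Delta=\log R+L(M)-\Lambda$. Assumption (A2) holds, so $K_j=o(n)$ and $L(M)=o(n)$ uniformly over $\mathcal M$. All statements hold almost surely for large $n$. Parts (a) and (b) rest on one more lemma.

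**Lemma 4.** *Let $X,Y,Z$ be independent scalars with a common Lebesgue density $g$, and assume (A2). Let $\Pi_j$ be the $L^2$ projection onto the span of the indicators of the bins on axis $j$, and let $b_{ij}$ be the bin of $W_{ij}$. Then for all $M\in\mathcal M$,*

$$\Delta(M)\le\sum_{i,j}\log\big(K_j\,|b_{ij}|\,g(W_{ij})\big)+\frac{en^2}K+L(M),\tag{11}$$

$$\Delta(M)\ge n\max_j\|\sqrt g-\Pi_j\sqrt g\|_2^2-L(M)-C\log n.\tag{12}$$

*If along a sequence $\Delta^+=o(n)$, $K/n\to\infty$ and $K_X,K_Y\to\infty$, then $I^h_M\to\infty$.*

*Proof.* Inequality (11) follows from $\hat f(W_i)\ge1/(n|B_i|)$ and Lemma 1(a). For (12), Cauchy–Schwarz over bin sequences gives

$$\beta(M)^2\le\Big[\sum_B\Big(\int\sqrt{u_Bf}\Big)^2\Big]^n=\prod_j\big(1-\|\sqrt g-\Pi_j\sqrt g\|_2^2\big)^n,$$

and we apply (7).

For the last claim, $\Lambda\ge\log R(n,K)-o(n)\ge n\log(K/n)-o(n)$. Since $V(K_Z)=o(n)$, inequality (5) with $S=XYZ$ and $T=Z$ gives $\Lambda_Z\ge-o(n)$. With $T=\emptyset$, it gives $\Lambda_S\le n\log(e+K_S/n)+o(n)$. As $\iota=0$, equation (3) yields

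$$I^h_M\ge\log\frac{K/n}{(e+K_{XZ}/n)(e+K_{YZ}/n)}-o(1)=-\log\Big(\frac{e^2n}K+\frac e{K_X}+\frac e{K_Y}+\frac{K_Z}n\Big)-o(1),$$

which tends to infinity. ∎

**Part (a).** Let $g$ be the standard Gaussian density. Choose $\ell$ with $7/15<\ell<\min(1/2,\sigma-1/5)$, and put $m=\lceil n^\ell\rceil$. Cut each axis at the quantiles of order $1/m,\dots,(m-1)/m$, rounded to $\epsilon\mathbb Z$. Eventually these cuts are distinct and lie inside the ranges, and the ranges lie in $[-\log n,\log n]$. This histogram has $m^3\le N_n$ bins.

Extend the outer intervals to $\pm\log n$. The $r$th interval then has probability $\pi_r=1/m+O(\epsilon)$. If $o_r$ is the oscillation of $\log g$ on it, then $\sum_ro_r\le\log^2n$. Define $\zeta=\log(m\pi_r)+o_r$ on that interval, and $\zeta=0$ outside $[-\log n,\log n]$. Each summand in (11) is at most $\zeta(W_{ij})$. Using $\log x\le x-1$ and $\sum_r\pi_r\le1$,

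$$\mathbb E\zeta\le m\sum_r(\pi_r-1/m)^2+\sum_r\pi_ro_r=O\Big(m^2\epsilon^2+\frac{\log^2n}m\Big).$$

Since $|\zeta|=O(\log^2n)$, Hoeffding's inequality and the Borel–Cantelli lemma bound the deviation of the sum by $O(\sqrt n\log^3n)$. By (11) and the choice of $\ell$,

$$\Delta(M_n)^+=O\Big(nm^2\epsilon^2+\frac{n\log^2n}m+\sqrt n\log^3n+\frac{n^2}{m^3}+m\log n\Big)=o(n^{3/5}).$$

On $[1,2]$, the derivative of $\sqrt g$ is bounded away from zero. Approximating $\sqrt g$ by a constant on a subinterval of length $l$ thus costs at least $cl^3$ in squared $L^2$ norm. The function $\Pi_j\sqrt g$ has at most $K_j+2$ pieces, so $\|\sqrt g-\Pi_j\sqrt g\|_2^2\ge cK_j^{-2}$. By (12), every $K_j(M_n)$ tends to infinity.

Now fix an integer $\kappa$. If $K\le\kappa n$, then Theorem 2, inequality (12) and $\min_jK_j\le K^{1/3}$ give

$$\Delta(M)^++\log n\ge c\,(K+nK^{-2/3})\ge c\,n^{3/5}.$$

So $K(M_n)>\kappa n$ eventually, for every $\kappa$, and Lemma 4 applies.

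**Part (b).** Put $\eta_r=2^{-3^r}$ for $r\ge1$, so that $\eta_{r+1}=\eta_r^3$ and $\sum_r\eta_r\le1/4$. For sample sizes $n_r$, let

$$\omega_r=\lceil n_r^{1/3}\eta_r^{-2}\rceil,\qquad m_r=\lceil\omega_r\eta_r^{-3}\rceil\le4\eta_r^{-5}n_r^{1/3}.$$

By the hypotheses, we can choose $n_r$ increasing so fast that $\omega_r$ is strictly increasing and

$$m_r^3\le N_{n_r},\qquad m_r\epsilon_{n_r}\le\eta_r^3,\qquad 1/\epsilon_{n_r}+\log n_r\le\eta_r^3n_r.$$

Define $g(x)=1+\sum_r\eta_r\cos(2\pi\omega_rx)$ on $[0,1]$. We consider $n=n_r$ and drop the index $r$. Every histogram has $L(M)\le3/\epsilon\le3\eta^3n$.

Cut each axis into $m$ intervals at the rounded quantiles of $g$. Since $n/m\ge\eta^{-6}$, the Borel–Cantelli lemma shows that the outer intervals eventually contain data, so these cuts are candidates. Each interval has length $O(1/m)$ and probability $(1+O(m\epsilon))/m$. On it, $g$ oscillates by $O(\omega/m+\eta_{r+1})=O(\eta^3)$. Each summand in (11) is therefore at most $C\eta^3$. As $n^2/m^3\le\eta^{15}n$, we obtain

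$$\Delta(M_n)\le C\eta^3n.\tag{13}$$

Suppose that some axis of $M_n$ has $K_j\le n^{1/3}/(4\eta)$. The function $\psi=(\Pi_j\sqrt g)^2$ is constant on each bin, zero elsewhere, and at most $5/4$. Hence

$$\Big|\int_0^1\psi(x)\cos(2\pi\omega x)\,dx\Big|\le\frac{K_j}\omega\le\frac\eta4,\qquad\text{while}\qquad\int_0^1g(x)\cos(2\pi\omega x)\,dx=\frac\eta2.$$

It follows that $\eta/4\le\|g-\psi\|_1\le2\|\sqrt g-\Pi_j\sqrt g\|_2$. By (12), $\Delta(M_n)\ge\eta^2n/64-C\eta^3n$. This contradicts (13) for large $r$. So all three axes have $K_j>n^{1/3}/(4\eta)$, and Lemma 4 applies along $(n_r)$.

**Part (c).** Let $(X,Y)$ have density $1+\cos(2\pi\omega x)\cos(2\pi\omega y)$ on $[0,1]^2$, for a positive integer $\omega$. Then $I(X;Y|Z)=I(X;Y)=I_0>0$, and $I_0$ does not depend on $\omega$. Write $Z_1,Z_2$ for the two copies of $Z_0$. The constants below are absolute.

Cut both $Z$-axes at the multiples of some $\delta\in\epsilon\mathbb Z\cap[2n^{-1/2},3n^{-1/2}]$, and leave $X$ and $Y$ uncut. This histogram has at most $n$ bins, each of volume $O(1/n)$. At most $\sqrt n$ of them are occupied, and the penalty is $O(n)$. Comparing scores, the minimizer $M_n$ satisfies

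$$\sum_i\log\hat f(W_i)\ge\tfrac n2\log n-Cn.\tag{14}$$

By symmetry, assume that $K_{Z_1}\le K_{Z_2}$ in $M_n$, so that $K_{Z_1}\le(n/K_{XY})^{1/2}$. With $b_i$ the $Z_1$-bin of $W_i$, we have $\hat f(W_i)\le\hat f_{XYZ_2}(W_i)/|b_i|$. The empirical entropy of the $b_i$ is at most $\log K_{Z_1}$, and so

$$\sum_i\log\hat f(W_i)\le\sum_i\log\hat f_{XYZ_2}(W_i)+\sum_i\log\hat f_{Z_1}(W_i)+n\log K_{Z_1}.$$

The vector $(X,Y,Z_0)$ has a density bounded by two. Applying (5) to it with $T=\emptyset$ bounds both sums on the right by $Cn$. Together with (14), this shows $K_{XY}\le C_0$ for an absolute constant $C_0$.

Now $I^h_{M_n}$ equals the estimate for $(X,Y,Z_0)$ that uses the union of the two cut sets on $Z_0$. That histogram has $o(n)$ bins. Writing $\hat I$ for its empirical information, the chain rule gives

$$I^h_{M_n}\le\hat I(X;Y)+\hat I(X,Y;Z_0).$$

Comparison with the uniform density on the range gives $\Lambda_{Z_0}\ge-n\log(1+\epsilon)$. By (5), it follows that $n\hat I(X,Y;Z_0)=\Lambda_{XYZ_0}-\Lambda_{XY}-\Lambda_{Z_0}=o(n)$.

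Finally, the table of $(X,Y)$ has at most $C_0$ cells. By the Glivenko–Cantelli theorem for rectangles, each cell frequency differs from the product of its margins by at most $(\pi\omega)^{-2}+o(1)$. Entropy is uniformly continuous on a fixed simplex. So for $\omega$ large enough, $\limsup\hat I(X;Y)\le I_0/2$, and hence $\limsup I^h_{M_n}\le I_0/2<I(X;Y|Z)$. ∎
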